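# Exact Conditions for Privacy Anti-Optimality of the Kalman Filter Among Linear Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Kawano and Cao proved that the steady-state Kalman filter of a stable linear Gaussian system has the largest pointwise maximal leakage (PML) among fixed-gain observers, provided that the secret is a linear function of the estimated variable and no release noise is added. We strengthen this theorem in three ways. First, without either hypothesis, we compute the largest leakage of any causal linear Gaussian estimator and give a necessary and sufficient condition for the Kalman release to attain it. Second, we extend the bound to elliptical release noise with a log-concave generator, if the noise is shaped like the estimate or the release dimension is at most the rank of the secret's Kalman estimate. Among generalized Gaussian noises, exponent two is the exact threshold for this extension. Third, we prove a converse within the observer class: if the Kalman gain is even a local maximizer of the leakage, then our condition holds. The converse covers all scalar secrets for almost every release matrix, and vector secrets under explicit rank conditions. We also give a convex design that is never less accurate than their semidefinite design and is optimal among linear Gaussian estimators when the secret or the release is scalar.

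**Index Terms.** Privacy, Pointwise Maximal Leakage, Kalman Filter, Canonical Correlations, Non-Gaussian Noise

## I. Introduction

A state estimate that is sent over a network can disclose variables other than the one it is meant to track. An operator who publishes such an estimate should know which estimator discloses the most, because its leakage bounds that of every alternative.

The Kalman filter is the natural candidate, but its accuracy does not settle the matter. Only part of the state estimate is released, and a detuned filter may move information about the secret into that part. Moreover, the usual $(\varepsilon,\delta)$ form of pointwise maximal leakage (PML) is not closed under post-processing [3]. Even independent noise can therefore worsen the guarantee.

#### Literature Review

PML was introduced in [3], and its distribution for jointly Gaussian vectors was computed in [2]. The closest work is that of Liu, Kawano and Cao [1]. They consider a secret $Fx_k$ and a released estimate of $Hx_k$. Their Theorem III.5 shows that, if $F=LH$ for some $L$ and there is no release noise, then the Kalman gain is the least private of all stabilizing observer gains. They remark that the conclusion may fail otherwise, but give no converse. They also propose a semidefinite program (SDP) for choosing the gain and the noise.

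Worst-case PML under post-processing is studied in [4], [5]. In particular, [5] shows that deterministic post-processing can raise the PML quantiles of a scalar Gaussian mechanism. Private estimation under other criteria is treated in [6], [7], [8].

Several of our tools are classical. The extremal formula uses canonical correlations [9], [10]. The induction in Lemma B.1 comes from the shock models of Esary, Marshall and Proschan [11], and Lemma B.2 is in the spirit of information-content bounds for log-concave densities [12]. Appendix C uses polynomial methods familiar from Sylvester equations [13]. The program in Section IV is a form of the static log-determinant design of Hayati, Murguia and van de Wouw [7], applied to the Kalman estimate.

#### Contributions

We work under the standing assumptions of [1]. Let $S$ be the covariance of the Kalman estimate and $\Xi$ that of the Gaussian release noise.

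i) We find the largest leakage of all causal linear Gaussian estimators with a given output dimension. The Kalman release is least private over all output dimensions if and only if $(F-LH)S=0$ and $L\Xi=0$ for some $L$ (Theorem III.1). This contains [1, Theorem III.5].

ii) The same bound holds under elliptical noise with a log-concave generator, if the noise is shaped like the estimate or the output dimension is at most $\operatorname{rank}(FS)$. In the latter case, any generator with subexponential decay violates the bound by an unbounded amount (Theorem III.2).

iii) The condition in i) is necessary even for local anti-optimality among observer gains. This holds for all scalar secrets and almost every $H$, and for vector secrets under rank conditions (Theorem III.3).

iv) We bound the optimal linear Gaussian privacy–utility tradeoff from both sides by one convex program. The bounds coincide for a scalar secret or a scalar release (Proposition IV.1).

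#### Organization

Section II states the problem. Section III contains the main results, and Section IV treats design. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

#### Notation

We write $\succeq$ for the positive semidefinite order, $M^\dagger$ for the pseudoinverse, $\operatorname{Im}M$ for the column space, and $|\cdot|$ for the Euclidean norm. For $\delta\in(0,1)$, $q_i=q_i(\delta)$ is the $(1-\delta)$-quantile of $\chi^2_i$, with $q_0=0$. Thus $q_0<q_1<q_2<\cdots$. Empty sums are zero.

## II. Motivation and Problem Formulation

### A. Motivating Example

The source–load circuit of [1] releases an estimate of a line current while hiding a user's consumption. There $F=LH$ fails, so [1, Theorem III.5] does not say whether retuning the Kalman gain can increase the leakage.

Even when $F=H$, that theorem does not cover a higher-order filter, an eavesdropper who stores past messages, or an operator who adds noise. For a scalar plant with informative measurements, we shall see that uniform noise never raises the leakage above that of the noiseless Kalman filter, whereas Laplace noise does for some arbitrarily small $\delta$.

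### B. Problem Formulation

Consider the system
$$
x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dv_k,
$$
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, and $\{w_k\}$, $\{v_k\}$ are independent standard Gaussian white noises. The secret is $\zeta_k=Fx_k\in\mathbb R^r$, and the variable to be estimated is $z_k=Hx_k\in\mathbb R^s$. We take the system to be stationary on $\mathbb Z$, fix a time $k$, and omit it when possible.

The estimators compared in [1] are
$$
\hat x^K_{k+1}=A\hat x^K_k+K(y_{k+1}-CA\hat x^K_k),\qquad u^K_k=H\hat x^K_k+\xi_k, \tag{1}
$$
where $A_K:=A-KCA$ is Schur stable and $\xi_k\sim\mathcal N(0,\Xi)$ is independent of the plant. We use a larger class.

**Definition II.1.** The class $\mathcal L_s$ consists of the $\mathbb R^s$-valued vectors whose entries lie in the $L^2$-closed linear span of the entries of $(y_i)_{i\le k}$ and of a zero-mean Gaussian family independent of the plant.

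This class contains (1). It also contains causal linear filters of any order, time-varying filters, colored Gaussian release noise, and finite stacks of past releases.

**Problem II.2.** Determine the largest leakage in $\mathcal L_s$, when the Kalman filter attains it, and which release noises preserve this property.

### C. Standing Assumptions

The following assumption, taken from [1], holds throughout.

**Assumption II.3.** The matrix $F$ has full row rank, $A$ is Schur stable, $(A,B)$ is controllable, and $DD^\top\succ0$.

In particular, $\Sigma:=\operatorname{Cov}(x)$ and $\Sigma_\zeta:=F\Sigma F^\top$ are positive definite. We put $\bar F:=\Sigma_\zeta^{-1/2}F$.

### D. Pointwise Maximal Leakage Privacy

**Definition II.4** ([2], [3]). For a release $u$ and an outcome $a$, let
$$
\ell(\zeta\to a):=\log\operatorname*{ess\,sup}_{t\in\mathbb R^r}\frac{f_{\zeta\mid u}(t\mid a)}{f_\zeta(t)}.
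$$
The privacy level $\varepsilon(u,\delta)$ is the least $\varepsilon\geq0$ such that $\mathbb P(\ell(\zeta\to u)\le\varepsilon)\ge1-\delta$. A release is *least private* in a class if it maximizes this level.

For $u\in\mathcal L_s$, define
$$
Z(u):=\operatorname{Cov}\big(\mathbb E[\bar Fx\mid u]\big),\qquad
\mathcal I(u):=-\tfrac12\log\det(I-Z(u)).
$$
Note that $\operatorname{rank}Z(u)=\operatorname{rank}\operatorname{Cov}(\zeta,u)$. By [2, Theorem 3.3], see also [1, Lemma III.2], if $Z(u)\prec I$ then
$$
\varepsilon(u,\delta)=\tfrac12q_{\operatorname{rank}Z(u)}+\mathcal I(u). \tag{2}
$$
A degenerate $u$ is covered by deleting its linearly dependent entries.

## III. Privacy Anti-Optimality of the Kalman Filter

### A. Review of the Kalman Filter

Let $K_*$ be the steady-state Kalman gain, $A_*:=A_{K_*}$, and $\hat x:=\hat x^{K_*}$. The matrix $A_*$ is Schur stable, and the innovations $\nu_k:=y_k-CA\hat x_{k-1}$ are white with covariance $\Theta\succ0$ [14]. The error $e:=x-\hat x$ is independent of $(\hat x,u)$ for every $u\in\mathcal L_s$. Its covariance $P$ is positive definite [1, Lemma III.1]. We have
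$$
\hat x_k=\sum_{i\ge0}A^iK_*\nu_{k-i},\qquad
S:=\Sigma-P=\sum_{i\ge0}A^iK_*\Theta K_*^\top(A^\top)^i. \tag{3}
$$

Put $\Lambda:=\bar FS\bar F^\top$ and $d:=\operatorname{rank}(FS)$. The nonzero eigenvalues
$$
1>\lambda_1\ge\cdots\ge\lambda_d>0
$$
of $\Lambda$ are the squared canonical correlations between the secret and the measurement history. A *leading $j$-frame* is a matrix $E\in\mathbb R^{r\times j}$ of orthonormal eigenvectors of $\Lambda$ for $\lambda_1,\dots,\lambda_j$.

### B. The Least Private Linear Estimator

The first theorem assumes no relation between $F$ and $H$.

**Theorem III.1.** Let $\delta\in(0,1)$ and $j:=\min\{s,d\}$.

(a) We have
$$
\max_{u\in\mathcal L_s}\varepsilon(u,\delta)=\varepsilon_s^*(\delta):=\tfrac12q_j-\tfrac12\sum_{i=1}^j\log(1-\lambda_i). \tag{4}
$$
A release $u\in\mathcal L_s$ attains the maximum if and only if $E^\top\bar F\hat x=Lu$ almost surely for some leading $j$-frame $E$ and some matrix $L$.

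(b) The Kalman release $u^{K_*}$ is least private in $\mathcal L_s$ if and only if $(E^\top\bar F-LH)S=0$ and $L\Xi=0$ for some such $E$ and $L$.

(c) The Kalman release is least private in $\bigcup_{s'\geq1}\mathcal L_{s'}$ if and only if
$$
(F-LH)S=0\quad\text{and}\quad L\Xi=0\qquad\text{for some }L\in\mathbb R^{r\times s}. \tag{5}
$$
If $d\le s$, this is equivalent to the condition in (b).

*Proof.* See Appendix A.

The hypotheses $F=LH$ and $\Xi=0$ of [1] imply (5). Part (a) also shows that, for every secret, some linear read-out of the Kalman estimate is least private. When anti-optimality fails, the cause is the read-out $H$ or the noise.

### C. Non-Gaussian Release Noise

Let $u\in\mathcal L_s$, and let $\eta$ be independent of $(x,u)$ with density
$$
a\mapsto\psi(a^\top\Omega a),\qquad a\in\mathbb R^s,
$$
where $\Omega\succ0$ and the *generator* $\psi:[0,\infty)\to[0,\infty)$ is nonincreasing. Formula (2) does not apply to $u+\eta$, and there is no general data-processing inequality to replace it.

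**Theorem III.2.**

(a) Suppose that $\psi$ is log-concave. Suppose also that $s\le d$, or that $\operatorname{Cov}(u)$ is a scalar multiple of $\Omega^{-1}$. Then
$$
\varepsilon(u+\eta,\delta)\le\varepsilon_s^*(\delta)\qquad\text{for all }\delta\in(0,1).
$$

(b) Suppose that $\limsup_{b\to\infty}b^{-1}\log\psi(b)=0$ and $\operatorname{rank}\operatorname{Cov}(\zeta,u)=s$. Then
$$
\limsup_{\delta\downarrow0}\big[\varepsilon(u+\eta,\delta)-\varepsilon_s^*(\delta)\big]=+\infty.
$$

*Proof.* See Appendix B.

Under (5), the Kalman release is therefore least private among all the releases in (a), whatever the size of their noise. These include uniform noise on an ellipsoid and radially truncated Gaussian noise.

When $s\le d$, every maximizer in (4) meets the rank hypothesis of (b). For densities proportional to $\exp(-(a^\top\Omega a)^{\beta/2})$, part (a) applies if $\beta\ge2$ and part (b) applies if $0<\beta<2$. Hence, for $s\le d$, the bound (4) extends to this noise for all $u$ and $\delta$ if and only if $\beta\ge2$.

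### D. A Converse Within the Observer Class

Theorem III.1 does not show that (5) is necessary in the smaller class (1), since the maximizer need not belong to that class. We now prove necessity using only gains near $K_*$.

Call $K_*$ *locally least private* if it is a local maximizer of $K\mapsto\varepsilon(u^K,\delta)$ for at least one $\delta\in(0,1)$. Let $\kappa\geq1$ be the least integer such that
$$
\operatorname{Im}[K_*,AK_*,\dots,A^{\kappa-1}K_*]=\operatorname{Im}S.
$$

**Theorem III.3.** Fix the plant, $s$, and $\Xi\succeq0$.

(a) There is a Lebesgue-null set $\mathcal B\subset\mathbb R^{s\times n}$ with the following property. For every $H\notin\mathcal B$ and every scalar secret, $K_*$ is locally least private if and only if (5) holds.

(b) Suppose that the $s\kappa$ rows of $H,HA_*,\dots,HA_*^{\kappa-1}$ are linearly independent. For every secret with $d\le s$, $K_*$ is locally least private if and only if (5) holds.

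*Proof.* See Appendix C.

In these cases, a local maximum among observers at one value of $\delta$ is a global maximum among all linear Gaussian estimators at every $\delta$. If $S\succ0$, it forces $F=LH$. If $\Xi\succ0$ and $FS\ne0$, there are gains arbitrarily close to $K_*$ that leak strictly more.

**Remark III.4.** The set $\mathcal B$ does not depend on the secret, and (5) can be checked row by row. Thus, for $H\notin\mathcal B$ and any $r$, condition (5) holds exactly when $K_*$ is locally least private for each entry of $\zeta$. For $s=1$, the independence hypothesis of (b) holds whenever $(A_*,H)$ is observable.

## IV. Design of Privacy-Preserving Estimators

The reduction to the Kalman estimate also applies to design. For $\theta\ge0$, consider the convex program
$$
J(\theta):=\min\Big\{\operatorname{tr}\big(H(\Sigma-Q)H^\top\big):\ 0\preceq Q\preceq S,\ \log\det(I-\bar FQ\bar F^\top)\ge-2\theta\Big\}. \tag{6}
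$$
Given $\varepsilon\ge0$ and $\delta\in(0,1)$, put $\theta_i:=\max\{\varepsilon-q_i/2,0\}$ and
$$
J^*:=\inf\{\mathbb E|z-u|^2:\ u\in\mathcal L_s,\ \varepsilon(u,\delta)\le\varepsilon\}.
$$

**Proposition IV.1.** Let $j:=\min\{s,d\}\geq1$. Then
$$
J(\theta_1)\le J^*\le J(\theta_j).
$$
If $Q$ solves (6) for $\theta=\theta_j$ and $\xi'\sim\mathcal N(0,Q-QS^\dagger Q)$ is independent of the plant, then
$$
u=H(QS^\dagger\hat x+\xi') \tag{7}
$$
satisfies $\varepsilon(u,\delta)\le\varepsilon$ and has mean-square error $J(\theta_j)$. It is optimal in $\mathcal L_s$ when $j=1$. For every $j$, its error is at most that of any SDP design of [1, Theorem IV.5].

*Proof.* See Appendix D.

## V. Examples

### A. Condition (5) Is Strictly Weaker Than $F=LH$

Let $n\ge2$, $A=\frac12I$, $B=I$, $m=s=1$, $C\ne0$, $D=1$ and $\Xi=0$. By (3), $\operatorname{Im}S$ is spanned by $K_*$. If $HK_*\ne0$, then $L=FK_*/(HK_*)$ satisfies (5) for every $F$. The Kalman release is thus least private for every secret, while $F=LH$ holds only for multiples of $H$.

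### B. The Exceptional Set Cannot Be Removed

Take
$$
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=H=[1\ \ 0],\quad F=[1\ \ 1],
$$
with $D=1$ and $\Xi=0$. Then $S=\frac12I$, so (5) fails. However, $u^K_k=(HK)y_k$, so all gains with $HK\ne0$ have the same leakage and the other gains have none. Hence $K_*=[\frac12\ \ 0]^\top$ is least private in (1). Some restriction on $H$ is therefore needed in Theorem III.3.

### C. The Gain Over the SDP Design Is Unbounded

Let $\gamma:=e^{q_1-2\varepsilon}<1$. Take the scalar plant with $F=H=C=1$, $A^2=1-\sqrt\gamma$, $B^2=\sqrt\gamma$ and $D^2=\gamma$. Then $\Sigma=1$ and $P\le\gamma$, so $J^*=J(\theta_1)=\gamma$.

The SDP design satisfies the noise bound of [1, Theorem IV.4], which here reads
$$
\Xi\ge\frac{\gamma}{1-\gamma}\,\frac{K^2}{(1-A^2)(1-A_K^2)}\ge\sqrt\gamma\,K^2.
$$
Its observer error variance is at least $(1-K)^2B^2$, so its total error is at least $\sqrt\gamma/2$. The ratio to the optimum is at least $1/(2\sqrt\gamma)$, which is unbounded over this family.

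## VI. Conclusion

We have found the largest PML of a causal linear Gaussian estimator and characterized when the Kalman release attains it. We have extended the bound to a class of non-Gaussian noises, and proved a converse for observer gains under the hypotheses of Theorem III.3.

Three cases are not settled here:

- For log-concave generators with $s>d$ and arbitrary $\Omega$, Appendix B gives (4) only with $q_s$ in place of $q_d$.
- For vector secrets outside Theorem III.3(b), the converse is only entrywise.
- The two bounds of Proposition IV.1 need not agree when $\min\{s,d\}>1$.

## Appendix A: Proof of Theorem III.1

Write $Z=Z(u)$. Since $e$ is independent of $u$, we have $\mathbb E[x\mid u]=\mathbb E[\hat x\mid u]$. The law of total covariance gives
$$
\Lambda-Z=\operatorname{Cov}(\bar F\hat x\mid u)\succeq0. \tag{8}
$$
Hence $Z\prec I$, so (2) applies, and $\operatorname{rank}Z\le j$. By Weyl's monotonicity theorem [15], the $i$th largest eigenvalue of $Z$ is at most $\lambda_i$ for $i\le j$. Thus $\varepsilon(u,\delta)\le\varepsilon_s^*(\delta)$, with equality exactly when the nonzero eigenvalues of $Z$ are $\lambda_1,\dots,\lambda_j$.

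Suppose that equality holds, and let $E$ consist of corresponding orthonormal eigenvectors of $Z$. Ky Fan's inequality [15] gives
$$
\operatorname{tr}(E^\top\Lambda E)\le\sum_{i\le j}\lambda_i=\operatorname{tr}(E^\top ZE).
$$
With (8), this yields $(\Lambda-Z)E=0$. So $E$ is a leading frame and $\operatorname{Cov}(E^\top\bar F\hat x\mid u)=0$. By joint Gaussianity, $E^\top\bar F\hat x$ is a linear function of $u$.

Conversely, if $E^\top\bar F\hat x=Lu$ for a leading frame, then (8) gives $ZE=\Lambda E$, so equality holds. The release $E^\top\bar F\hat x$, padded with zeros, is an example. This proves (a).

For any matrices $T$ and $L$ of compatible sizes,
$$
\operatorname{Cov}(T\hat x-Lu^{K_*})=(T-LH)S(T-LH)^\top+L\Xi L^\top.
$$
Taking $T=E^\top\bar F$ proves (b). The maximum over all dimensions is attained exactly when $Z=\Lambda$. By (8), this means that $F\hat x$ is a linear function of $u$, and taking $T=F$ gives (5). If $d\le s$, the two maxima coincide. ∎

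## Appendix B: Proof of Theorem III.2

We use Prékopa's theorem [16]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Lemma B.1.** Let $\psi:[0,\infty)\to[0,\infty)$ be nonincreasing and log-concave. Let $g$ be a zero-mean, possibly degenerate, Gaussian vector in $\mathbb R^p$, and put $f(a):=\mathbb E\psi(|a+g|^2)$. Then $f\le f(0)$. If $f(0)>0$, then
$$
\frac{f(ta)}{f(0)}\le\Big(\frac{f(a)}{f(0)}\Big)^{t^2}\qquad\text{for all }a\in\mathbb R^p,\ t\ge1.
$$

*Proof.* Fix $a$, and rotate so that $\operatorname{Cov}(g)=\operatorname{diag}(\sigma_i^2)$. For $\alpha,\tau\ge0$,
$$
\mathbb E e^{-\alpha|\sqrt\tau a+g|^2}=\mathbb E e^{-\alpha|g|^2}\cdot\exp\Big(-\tau\sum_i\frac{\alpha a_i^2}{1+2\alpha\sigma_i^2}\Big).
$$
The last factor equals $\mathbb Ee^{-\alpha Y_\tau}$ for a nondecreasing process $Y$ with stationary independent increments. An index with $\sigma_i=0$ contributes the drift $a_i^2$. An index with $\sigma_i>0$ contributes a compound Poisson process of rate $a_i^2/(2\sigma_i^2)$ with exponential jumps of mean $2\sigma_i^2$. By uniqueness of Laplace transforms,
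$$
f(\sqrt\tau a)=\mathbb Eh(Y_\tau),\qquad h(b):=\mathbb E\psi(b+|g|^2).
$$
The function $h$ is nonincreasing, so $f(\sqrt\tau a)$ is nonincreasing in $\tau$. In particular, $f\le f(0)$. Since $(b,g)\mapsto\psi(b+|g|^2)$ is log-concave, Prékopa's theorem shows that $h$ is log-concave.

Fix $\tau>0$. For $N\geq1$, put $R_N(b):=\mathbb Eh(b+Y_{N\tau})/h(b)$ if $h(b)>0$, and $R_N(b):=0$ otherwise. Log-concavity of $h$ makes $R_N$ nonincreasing in $b$. Where $h(b)>0$,
$$
R_{N+1}(b)=\frac{\mathbb E\big[h(b+Y_\tau)R_N(b+Y_\tau)\big]}{h(b)}. \tag{9}
$$

We claim that $R_{N+1}\le R_N^{(N+1)/N}$. For $N=1$, this follows from (9) and $R_1(b+Y_\tau)\le R_1(b)$. For $N\ge2$, monotonicity and the induction hypothesis give
$$
R_N(b+Y_\tau)\le R_N(b)^{1/N}R_N(b+Y_\tau)^{(N-1)/N}\le R_N(b)^{1/N}R_{N-1}(b+Y_\tau).
$$
Substituting this in (9), and using (9) again with $N-1$, proves the claim.

Thus $R_N(0)^{1/N}$ is nonincreasing in $N$. Take $\tau=1/N$ and $N'=\lfloor t^2N\rfloor\geq N$. Then
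$$
\frac{f(ta)}{f(0)}\le R_{N'}(0)\le R_N(0)^{N'/N}=\Big(\frac{f(a)}{f(0)}\Big)^{N'/N}.
$$
Let $N\to\infty$. ∎

**Lemma B.2.** Let $f$ be as in Lemma B.1 with $0<\int f<\infty$, and let $X$ have density proportional to $f$. Put $V:=\log(f(0)/f)$. Then
$$
\mathbb P(V(X)>t)\le\mathbb P(\chi_p^2>2t)\qquad\text{for all }t>0.
$$

*Proof.* Let $\mu(t)$ be the volume of $\{V\le t\}$, which is finite. For $t'\ge t$, Lemma B.1 gives $\{V\le t'\}\subset\sqrt{t'/t}\,\{V\le t\}$. Hence $\mu(t)/t^{p/2}$ is nonincreasing. By Fubini's theorem,
$$
\int_{V\le t}e^{-V}=\int_0^\infty e^{-b}\mu(\min\{b,t\})\,db,\qquad
\int_{V>t}e^{-V}=\int_t^\infty e^{-b}\big(\mu(b)-\mu(t)\big)\,db.
$$
Put $c:=\mu(t)/t^{p/2}$. It is positive, since otherwise $\mu\equiv0$. Replacing $\mu(b)$ by $cb^{p/2}$ does not increase the first integral and does not decrease the second. After this replacement, the ratio of the second integral to the first is the same as for $V(a)=|a|^2/2$, namely $\mathbb P(\chi_p^2>2t)/\mathbb P(\chi_p^2\le2t)$. ∎

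*Proof of Theorem III.2.* An invertible linear map of the release does not change PML, so assume $\Omega=I$. Write $u=M\zeta+u_0$ with $u_0$ independent of $\zeta$. Let
$$
f(a):=\mathbb E\psi(|a-u|^2),\qquad f_0(a):=\mathbb E\psi(|a-u_0|^2)
$$
be the densities of $u+\eta$ and $u_0+\eta$. By Bayes' rule, the leakage of $u+\eta$ is
$$
\ell(\zeta\to a)=\log\operatorname*{ess\,sup}_t\frac{f_0(a-Mt)}{f(a)}. \tag{10}
$$

(a) Write $u=Tg$ with $T$ injective and $g$ standard Gaussian, and put $W:=\operatorname{Cov}(\bar Fx,g)$. Then $Z(u)=WW^\top$, and $u_0$ has the law of $Tg_0$ with $g_0\sim\mathcal N(0,I-W^\top W)$. The density of $g_0$ is at most $\det(I-W^\top W)^{-1/2}=e^{\mathcal I(u)}$ times that of $g$. Therefore
$$
f_0\le e^{\mathcal I(u)}f. \tag{11}
$$

Let $\mathcal V\supset\operatorname{Im}M$ be a subspace invariant under $\operatorname{Cov}(u)$, and let $p:=\dim\mathcal V$. If $p=0$, there is no leakage. Otherwise, decompose $a=(a_1,a_2)$ and $u=(u_1,u_2)$ along $\mathcal V\oplus\mathcal V^\perp$. The vectors $u_1$ and $u_2$ are independent, so
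$$
f(a_1,a_2)=\mathbb E\psi_{a_2}(|a_1-u_1|^2),\qquad
\psi_{a_2}(b):=\mathbb E\psi(b+|a_2-u_2|^2).
$$
Each $\psi_{a_2}$ is nonincreasing, and it is log-concave by Prékopa's theorem. By (10), (11) and Lemma B.1,
$$
\ell(\zeta\to a)\le\mathcal I(u)+\log\frac{f(0,a_2)}{f(a_1,a_2)}.
$$
Condition on the $\mathcal V^\perp$-component of $u+\eta$ and apply Lemma B.2. This gives
$$
\varepsilon(u+\eta,\delta)\le\mathcal I(u)+\tfrac12q_p.
$$

If $s\le d$, take $\mathcal V=\mathbb R^s$. If $\operatorname{Cov}(u)$ is a multiple of $I$, take $\mathcal V=\operatorname{Im}M$, whose dimension is $\operatorname{rank}Z(u)$. In both cases $p\le j=\min\{s,d\}$. Appendix A gives $\mathcal I(u)\le-\frac12\sum_{i\le j}\log(1-\lambda_i)$, and (a) follows.

(b) Here $M$ is onto, so $\operatorname{Cov}(u)\succ0$. Since $Z(u)\prec I$, also $\operatorname{Cov}(u_0)\succ0$, and $f_0$ is bounded and continuous. As $f$ is an average of translates of $f_0$, we have $\sup f_0\ge\sup f$. By (10),
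$$
\ell(\zeta\to a)\ge V(a):=\log\frac{\sup f}{f(a)}.
$$

Suppose that the conclusion fails. Then $\varepsilon(u+\eta,\delta)\le c+q_s(\delta)/2$ for some $c$ and all small $\delta$. The chi-square tail estimate gives
$$
\mathbb P(V(u+\eta)>t)=O(t^{s/2-1}e^{-t})\qquad(t\to\infty).
$$
Let $\mu(t)$ be the volume of $\{V\le t\}$. Since
$$
\mathbb P(V(u+\eta)>t)\ge(\sup f)\,e^{-t-1}\big(\mu(t+1)-\mu(t)\big),
$$
summation over integers gives $\mu(t)=O(t^{s/2})$.

On the other hand, $f(a)\ge\mathbb P(|u|\le1)\psi(b)$ whenever $|a|\le\sqrt b-1$. So, for a constant $c'$, the set $\{V\le c'-\log\psi(b)\}$ contains a ball of radius $\sqrt b-1$. By hypothesis, $-\log\psi(b)=o(b)$ along a sequence $b\to\infty$. This contradicts $\mu(t)=O(t^{s/2})$. ∎

## Appendix C: Proof of Theorem III.3

Sufficiency of (5) follows from Theorem III.1(c). We prove necessity in three steps: (i) we derive two conditions for a local maximum, (ii) we prove part (b), and (iii) we prove part (a).

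Define
$$
L:=FSH^\top(HSH^\top+\Xi)^\dagger,\qquad G:=F-LH,\qquad \Gamma:=\operatorname{Cov}(\zeta\mid u^{K_*})\succ0.
$$
The normal equation $L(HSH^\top+\Xi)=FSH^\top$ gives
$$
GSH^\top=L\Xi,\qquad \operatorname{Im}L=\operatorname{Im}(FSH^\top). \tag{12}
$$
It therefore suffices to prove $GS=0$. For $T\in\mathbb R^{n\times n}$, put
$$
\Phi(T):=\sum_{i\ge0}K_*^\top(A^\top)^iTA_*^i.
$$

**(i) Conditions for a local maximum.** We show that, if $K_*$ is locally least private, then
$$
\Phi(G^\top\Gamma^{-1}LH)=0, \tag{13}
$$
$$
\Phi(F^\top ab^\top H)=0\quad\text{whenever } a^\top FSH^\top=0\text{ and }FSH^\top b=0. \tag{14}
$$

Fix $\Delta\in\mathbb R^{n\times m}$, and let $K=K_*+t\Delta$ with $t$ small. Subtracting the two observer recursions gives
$$
\hat x_k^K-\hat x_k=t\sum_{i\ge0}A_K^i\Delta\nu_{k-i}.
$$
This difference has covariance $O(t^2)$. By (3),
$$
\operatorname{Cov}(\hat x,\hat x^K-\hat x)=tU+O(t^2),\qquad U:=\sum_{i\ge0}A^iK_*\Theta\Delta^\top(A_*^\top)^i.
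$$
Transposing and cycling the trace shows that
$$
\operatorname{tr}(T^\top U)=\operatorname{tr}\big(\Delta\Theta\,\Phi(T)\big)\qquad\text{for all }T. \tag{15}
$$

Now $\zeta-Lu^K=Fe+G\hat x-L\xi-LH(\hat x^K-\hat x)$. Hence
$$
\operatorname{Cov}(\zeta\mid u^K)\preceq\operatorname{Cov}(\zeta-Lu^K)=\Gamma-t\big(GUH^\top L^\top+LHU^\top G^\top\big)+O(t^2).
$$
Put
$$
N(t):=\operatorname{Cov}(\zeta,u^K)=FSH^\top+tFUH^\top+O(t^2),\qquad T_0:=G^\top\Gamma^{-1}LH.
$$
By (2),
$$
\varepsilon(u^K,\delta)-\varepsilon(u^{K_*},\delta)\ge\tfrac12\big(q_{\operatorname{rank}N(t)}-q_{\operatorname{rank}N(0)}\big)+t\operatorname{tr}(T_0^\top U)+O(t^2).
$$
For small $t$, the left side is nonpositive and $\operatorname{rank}N(t)\ge\operatorname{rank}N(0)$. Using both signs of $t$ gives $\operatorname{tr}(T_0^\top U)=0$. Since $\Delta$ is arbitrary, (15) yields (13).

Since $q_i$ is strictly increasing in $i$, the same inequality forces $\operatorname{rank}N(t)$ to be constant near $t=0$. The projector onto $\ker N(t)$ is then continuous. For $a,b$ as in (14), choose $b(t)\to b$ with $N(t)b(t)=0$. Then
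$$
0=a^\top\frac{N(t)-N(0)}{t}\,b(t)\longrightarrow a^\top FUH^\top b.
$$
By (15) with $T=F^\top ab^\top H$, this proves (14).

**(ii) Proof of part (b).** We first show that, for $Y\in\mathbb R^{n\times s}$,
$$
\Phi(YH)=0\quad\Longrightarrow\quad SY=0. \tag{16}
$$
Put $g_t:=K_*^\top(A^\top)^tY$ for $t\ge0$, and $g_t:=0$ for $t<0$. By the definition of $\kappa$, there are $m\times m$ matrices $D_0,\dots,D_{\kappa-1}$ such that
$$
K_*^\top(A^\top)^\kappa=\sum_{i<\kappa}D_iK_*^\top(A^\top)^i.
$$
Therefore $M_t:=g_t-\sum_{i<\kappa}D_ig_{t-\kappa+i}$ vanishes for $t\ge\kappa$, and
$$
\sum_{t=0}^{\kappa-1}M_tHA_*^t=\Phi(YH)-\sum_{i<\kappa}D_i\Phi(YH)A_*^{\kappa-i}=0.
$$
The independence hypothesis gives $M_t=0$ for all $t$. By induction, $g_t=0$ for all $t$, and (3) gives (16).

Suppose that $\operatorname{rank}(FSH^\top)<d$. Then there is $a$ with $a^\top FSH^\top=0$ and $a^\top FS\ne0$. Since $d\le s$, there is also $b\ne0$ with $FSH^\top b=0$. By (14) and (16), $SF^\top ab^\top=0$, which is a contradiction.

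Thus (12) gives $\operatorname{Im}L=\operatorname{Im}(FS)$, so $GS=LW$ for some $W$. By (13) and (16), $SG^\top\Gamma^{-1}L=0$. Multiplying by $W$ gives $(GS)^\top\Gamma^{-1}(GS)=0$. Hence $GS=0$.

**(iii) Proof of part (a).** Let $\mathcal B(\Xi)$ be the set of matrices $H$ for which there are rows $l\in\mathbb R^{1\times s}$ and $g\in\mathbb R^{1\times n}$ with
$$
lH\ne0,\qquad gS\ne0,\qquad \Phi(g^\top lH)=0,\qquad gSH^\top=l\Xi. \tag{17}
$$
Put $\mathcal B:=\{0\}\cup\mathcal B(\Xi)\cup\mathcal B(0)$.

Suppose that $r=1$, $H\ne0$, $K_*$ is locally least private, and $GS\ne0$. There are two cases.

- If $LH\ne0$, then (12) and (13) give (17) with $(l,g)=(L,G)$. So $H\in\mathcal B(\Xi)$.
- If $LH=0$, then $G=F$ and $L\Xi L^\top=GSH^\top L^\top=0$. Hence $FSH^\top=L\Xi=0$. By (14), $\Phi(F^\top lH)=0$ for every $l$. So $H\in\mathcal B(0)$.

It remains to prove that $\mathcal B(\Xi)$ is null for every $\Xi\succeq0$.

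Let (17) hold, and put $h:=lH$. Let $\pi(\lambda)=\sum_{i=0}^p\pi_i\lambda^i$ be the monic polynomial of least degree with $h\pi(A_*)=0$. It divides the characteristic polynomial of $A_*$, so only finitely many $\pi$ occur. Define
$$
\Pi:=\sum_{i=0}^p\pi_iA^{p-i}.
$$
This is the product of the matrices $I-\alpha A$ over the roots $\alpha$ of $\pi$. It is invertible because $A$ and $A_*$ are Schur stable.

Let $X:=\sum_{t\ge0}(A^\top)^tg^\top hA_*^t$, and collect powers of $A^\top$ in $\Pi^\top X$. For $t\geq p$, the row multiplying $(A^\top)^tg^\top$ is $h\pi(A_*)A_*^{t-p}=0$. Hence
$$
\Pi^\top X=\sum_{t=0}^{p-1}(A^\top)^tg^\top h\,c_t(A_*),\qquad c_t(\lambda):=\sum_{i=p-t}^p\pi_i\lambda^{t-p+i}.
$$
Each $c_t$ is monic of degree $t$, so the rows $hc_t(A_*)$ are independent by the minimality of $\pi$. Since $K_*^\top X=\Phi(g^\top h)=0$, it follows that $g$ annihilates $\Pi^{-1}\mathcal R$, where
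$$
\mathcal R:=\operatorname{Im}[K_*,\dots,A^{p-1}K_*]=\operatorname{Im}[K_*,\dots,A_*^{p-1}K_*].
$$
The two spans agree because $A-A_*=K_*CA$.

Put $\rho:=\dim\mathcal R$ and $n_0:=\operatorname{rank}S$. The space $\Pi^{-1}\mathcal R$ is a $\rho$-dimensional subspace of the $A$-invariant space $\operatorname{Im}S$. Thus $c:=gS$ lies in a linear space $\mathcal G_\pi$ of dimension $n_0-\rho$, which depends only on the plant and $\pi$.

Next, $h$ lies in $\mathcal H_\pi:=\{h':h'\pi(A_*)=0\}$. An element of $\mathcal H_\pi$ that annihilates $\mathcal R$ annihilates every $A_*^iK_*$, and hence all of $\operatorname{Im}S$. So $\dim\mathcal H_\pi\le\rho+n-n_0$, and
$$
\dim\mathcal H_\pi+\dim\mathcal G_\pi\le n. \tag{18}
$$

Every $H\in\mathcal B(\Xi)$ therefore solves
$$
lH=h,\qquad cH^\top=l\Xi \tag{19}
$$
for some $\pi$ and some $(l,h,c)\in\mathbb R^{1\times s}\times\mathcal H_\pi\times\mathcal G_\pi$ with $l\ne0$ and $c\ne0$. By (18), the triple can be taken in a semialgebraic set of dimension at most $n+s-2$:

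- If $\Xi=0$, rescale $(l,h)$ and $c$ separately so that $|l|=|c|=1$.
- If $\Xi\ne0$, then (19) implies $ch^\top=l\Xi l^\top$. This is a nontrivial homogeneous polynomial equation in the triple. In addition, a joint rescaling gives $|l|=1$.

For each triple, the solution set of (19) is empty or is a translate of $\{H:lH=0,\ Hc^\top=0\}$, which has dimension $(s-1)(n-1)$. The dimension of a semialgebraic family is at most that of its base plus that of its largest fiber, and projection does not increase dimension [17]. Hence $\mathcal B(\Xi)$ lies in a finite union of semialgebraic sets of dimension at most
$$
(n+s-2)+(s-1)(n-1)=sn-1.
$$
It is therefore null. ∎

## Appendix D: Proof of Proposition IV.1

For $u\in\mathcal L_s$, put $Q:=\operatorname{Cov}(\mathbb E[x\mid u])$. As in (8), $0\preceq Q\preceq S$, and $Z(u)=\bar FQ\bar F^\top$. Hence
$$
\mathbb E|z-u|^2\ge\operatorname{tr}\big(H(\Sigma-Q)H^\top\big)\ge J(\mathcal I(u)). \tag{20}
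$$
If $\varepsilon(u,\delta)\le\varepsilon$, then (2) gives $\mathcal I(u)\le\theta_1$. Since $J$ is nonincreasing, the lower bound follows.

Now let $Q$ solve (6) for $\theta_j$. From $0\preceq Q\preceq S$ we obtain $SS^\dagger Q=Q$ and $QS^\dagger Q\preceq Q$. The vector $\tilde x:=QS^\dagger\hat x+\xi'$ satisfies $\operatorname{Cov}(\tilde x)=\operatorname{Cov}(x,\tilde x)=Q$. So $\mathbb E[x\mid\tilde x]=\tilde x$, and $u=H\tilde x$ has error $J(\theta_j)$.

Moreover, $Z(u)\preceq\bar FQ\bar F^\top$, so $\mathcal I(u)\le\theta_j$. If $\theta_j=0$, then $Z(u)=0$ and there is no leakage. Otherwise, (2) gives $\varepsilon(u,\delta)\le\theta_j+q_j/2=\varepsilon$.

Finally, let $u=u^K$ be an SDP design of [1], which requires $\gamma:=e^{(q_r-2\varepsilon)/r}<1$. Put $N:=\operatorname{Cov}(u,\zeta)\Sigma_\zeta^{-1}\operatorname{Cov}(\zeta,u)$. The proofs of [1, Theorems IV.4 and IV.5] establish
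$$
\Xi\succeq\frac{\gamma}{1-\gamma}\|\Sigma_\zeta^{-1}\|_2\,\|\operatorname{Cov}(\zeta,u)\|_F^2\,I\succeq\frac{\gamma}{1-\gamma}N.
$$
Since $\operatorname{Cov}(H\hat x^K)\succeq N$, we obtain $\operatorname{Cov}(u)\succeq N/(1-\gamma)$, and hence $Z(u)\preceq(1-\gamma)I$. Thus $\mathcal I(u)\le\varepsilon-q_r/2\le\theta_j$. By (20), the error of this design is at least $J(\theta_j)$. ∎
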